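# Few-shot Encoders for Extreme Classifiers: Exact Suboptimality Exponents under Label Self-Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular extreme classifiers learn a text encoder from a few positive examples per label, freeze it, and then fit one classifier per label. SiameseXML (Dahiya et al., 2021) bounds the resulting loss in log-likelihood by $O(\sqrt\epsilon)$, provided each label is relevant to its own text with probability within $\epsilon$ of the maximum. This paper finds the best power of $\epsilon$ that any method can guarantee in the population version of that model. The encoder is chosen from a finite class using the data distribution and each label's text, frequency and $m$ positives. It is judged after the classifiers have been fitted optimally. For fixed $m$ and $\epsilon\to0$, the optimal worst-case loss is $\Theta(\epsilon^\alpha)$. Unit-norm classifiers give $\alpha=\min\{2,1+\lfloor m/2\rfloor/2\}$. Any fixed norm bound above one gives an explicit rational $\alpha=\sqrt{2m}+O(1)$. Unconstrained classifiers give $\alpha=\lfloor m/2\rfloor+1$. The upper bounds use exhaustive search, and need a number of labels polynomial in $1/\epsilon$, logarithmic in the class size and independent of the embedding dimension. The lower bounds hold for any number of labels.

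## 1. Introduction

**Overview**: In extreme multi-label learning (XML), most labels have very few positive examples, but labels often come with text. SiameseXML (Dahiya et al., 2021) exploits this by training in stages. Its Module I learns an encoder while using the embedded text of each label as that label's classifier. Its Module IV then replaces these stand-ins by trained unit-norm classifiers.

**The Price of Freezing the Encoder**: The analysis of this pipeline rests on *label self-proximity*: each label is relevant to its own text, up to a slack $\epsilon$. Lemma 2 of Dahiya et al. shows that training the two stages separately then costs $O(\sqrt\epsilon)$ in negative log-likelihood (NLL). The lemma credits Module IV with no improvement, and it concerns an objective that looks at one positive at a time. The implemented objective looks at three positives per label, two of which estimate a label centroid. This suggests a question. If Module I may use $m$ positives of each label in any way at all, how much suboptimality can remain that Module IV is unable to repair?

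**Contributions**: This paper answers the question for every fixed $m$. It works with the population NLL under the two postulates and the likelihood of SiameseXML, a finite encoder class, and known data distribution and label frequencies. It gives **a)** a rule for Module I whose suboptimality is $O(\epsilon^\alpha)$, with $\alpha$ as in Table 1 and no assumption on the dimension or conditioning of the encoders, and **b)** examples with two encoders on which no rule does better, however many labels it sees. Together these show that **c)** the pure Siamese objective has worst-case suboptimality $\Theta(\epsilon)$, that three positives permit $\epsilon^{3/2}$ at best with unit-norm classifiers, and that **d)** normalizing the classifiers caps the exponent at 2 for every fixed $m$, whereas any fixed slack in the norm removes the cap.

Table 1: The optimal exponent $\alpha$ with $m$ positives per label.

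| Classifiers | $m=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | large $m$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Unit norm | 1 | 3/2 | 3/2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| Norm at most $\rho\in(1,\infty)$ | 1 | 2 | 2 | 5/2 | 8/3 | 3 | 3 | 7/2 | 11/3 | $\sqrt{2m}+O(1)$ |
| Unconstrained | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | $\lfloor m/2\rfloor+1$ |

## 2. Related Works

**Modular XML**: NGAME (Dahiya et al., 2023) keeps the modular design and analyzes its negative mining and convergence to stationarity. PRIME (Dahiya et al., 2024) develops label prototypes and reports empirical gains from sampling an additional positive. These works do not determine the suboptimality of the frozen encoder. To our knowledge, the $O(\sqrt\epsilon)$ bound has been neither improved nor matched by a lower bound.

**Representations from Few Samples per Task**: Maurer et al. (2016) bound the error of a shared representation in terms of the numbers of tasks and samples. Cai et al. (2026) give sharp rates for estimating a shared subspace. Closest in formulation are Aliakbarpour et al. (2024), who also judge a representation by the best classifier on top of it. They show that $D+2$ samples per task are necessary and sufficient for realizable halfspaces over a $D$-dimensional linear representation. Here $m$ is unrelated to $D$, some error survives infinitely many tasks, and the problem is to determine its size.

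**Incidental Parameters**: Per-label classifiers are incidental parameters in the sense of Neyman & Scott (1948). Building on Mackey et al. (2018), Bonhomme et al. (2024) construct estimating equations in which a nuisance error $\delta$ contributes $O(\delta^{q+1})$ for a chosen order $q$. They assume bounded nuisance dimension and an invertible higher-order information matrix. Related expansions appear in Chesher (1991) and Dhaene & Weidner (2023). The upper bound for unconstrained classifiers below uses the same Taylor-expansion idea and is the easy case. The lower bounds show that $m$ limits the attainable order when such conditions are dropped. The first two rows of Table 1 have no counterpart that we know of.

**Borrowed Techniques**: Pairing polynomial estimators with moment-matching priors is a classical method (Lepski et al., 1999; Wu & Yang, 2016). So is selection by pairwise tests (Devroye & Lugosi, 2001). Matching power sums through polynomials that differ only in their lowest coefficients is standard in the Prouhet–Tarry–Escott problem (Borwein & Ingalls, 1994). Moment matching on alternating Chebyshev points is used by Kong & Valiant (2017). The new ingredients are a certificate that multiplies ridge objectives at adjacent scales, and examples that meet it exactly.

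## 3. The $m$-shot Framework

**Notation**: Let $\mathcal X$ be a finite set of texts and $\mu$ the distribution of data points on it. An architecture is a finite set $\Theta$ indexing encoders $\mathcal E_\theta:\mathcal X\to S^{D-1}$. Scores become probabilities through the SiameseXML likelihood
$$P(v)=c\exp(d(v-1)),\qquad v\in[-1,1],$$
where $c\in(0,1)$ and $d\ge1$. Write $[v]$ for $v$ clipped to $[-1,1]$. Module IV chooses classifiers from a set $\mathcal W_\rho$. This is the unit sphere if $\rho=1$, as in SiameseXML, the ball of radius $\rho$ if $1<\rho<\infty$, and $\mathbb R^D$ if $\rho=\infty$.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $m,\rho,c,d$. Throughout, $\epsilon>0$ is below a threshold that depends only on these four quantities.

**Probabilistic Model**: The $L$ labels are independent draws $(\mathbf z,\mathbf w)$ from an unknown distribution $Q$ on $\mathcal X\times S^{D-1}$. Here $\mathbf z$ is the label's text and $\mathbf w$ is its true classifier. An *instance* is a pair $(\theta^*,Q)$ with $\theta^*\in\Theta$ that satisfies the two postulates of Dahiya et al. (2021), in the following form.

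**Postulate 1** (1-vs-all model). *A label $(\mathbf z,\mathbf w)$ is relevant to $\mathbf x$ with probability $p(\mathbf x)=P(v(\mathbf x))$, where $v(\mathbf x)=\mathcal E_{\theta^*}(\mathbf x)^\top\mathbf w$.*

**Postulate 2** (Self-proximity). *Almost surely, $p(\mathbf z)\ge P(1)-\epsilon$.*

Since both vectors have unit norm, Postulate 2 is equivalent to
$$\|\mathbf w-\mathcal E_{\theta^*}(\mathbf z)\|\le\delta,\qquad\text{where }\ \delta^2=\frac2d\ln\frac{c}{c-\epsilon}\asymp\epsilon .$$

**Module I**: The *view* of a label is $(\mathbf z,\bar p,\mathbf x_1,\dots,\mathbf x_m)$. Here $\bar p=\mathbb E_\mu p$ is the label's frequency, and the $\mathbf x_i$ are independent positives with law $p\mu/\bar p$. An *$m$-shot rule* knows $\mu,\Theta,\epsilon$, sees the $L$ views, and outputs $\hat\theta\in\Theta$. It is otherwise unrestricted. For example, it may train per-label parameters jointly with the encoder.

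**Suboptimality**: Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli distributions. The excess population NLL left after freezing $\theta$ and solving Module IV exactly is
$$\mathrm{Sub}_\rho(\theta)=\mathbb E_{Q}\ \inf_{\mathbf w'\in\mathcal W_\rho}\ \mathbb E_{\mathbf x\sim\mu}\,\mathrm{kl}\Big(p(\mathbf x),\,P\big([\mathcal E_\theta(\mathbf x)^\top\mathbf w']\big)\Big).$$
The map $P$ is bi-Lipschitz onto $[ce^{-2d},c]$. Pinsker's inequality and the bound $\mathrm{kl}\le\chi^2$ therefore give
$$\mathrm{kl}(P(v),P(v'))\asymp(v-v')^2\qquad\text{for }v,v'\in[-1,1].\tag{1}$$

**The Exponents**: With $k=\lfloor m/2\rfloor$, define
$$\alpha=\begin{cases}\min\{2,\ 1+k/2\}&\text{if }\rho=1,\\[4pt] \displaystyle\min_{n,t\ge1,\ 2nt>m}\Big(n+t-2+\min\Big\{1,\frac{2}{2nt-m}\Big\}\Big)&\text{if }1<\rho<\infty,\\[4pt] k+1&\text{if }\rho=\infty,\end{cases}\tag{2}$$
where $n,t$ are integers. The middle expression is $\sqrt{2m}+O(1)$, because the least admissible value of $n+t$ is.

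## 4. An Optimal Module I

**Polynomial Objectives**: Given $\mathbf z$ and $\bar p$, the expectation of any statistic of a view is a polynomial of degree at most $m$ in the function $p$. The task is thus to find such a polynomial that dominates the error of every encoder, yet is small for the true one.

Let $\|\cdot\|_\nu$ denote the norm of $L^2(\nu)$. Call $J$ a *moderate polynomial of degree $m$* if $J(p)=\sum_{j=0}^mJ_j(p,\dots,p)$, where $J_j$ is $j$-linear and, for some $B\le\delta^{-O(1)}$,
$$|J_0|\le B,\qquad |J_j(f_1,\dots,f_j)|\le B\,\|f_i\|_\mu\prod_{i'\ne i}\|f_{i'}\|_\infty\quad\text{for every } i\le j.\tag{3}$$

**Lemma 1.** *Fix a measure $\nu\le\mu$, an encoder $\mathcal E$ and a unit vector $\mathbf e$. Write $\Phi\mathbf w=\mathcal E(\cdot)^\top\mathbf w$. There is a moderate polynomial $\Psi$ of degree $m$ with the following properties. If $v:\mathcal X\to[-1,1]$ satisfies $|v-\Phi\mathbf e|\le5\delta$ on the support of $\nu$, and $p=P(v)$, then*

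*a) $\inf_{\mathbf w\in\mathcal W_\rho}\|v-\Phi\mathbf w\|_\nu^2\lesssim\Psi(p)$;*

*b) $\Psi(p)\lesssim\delta^{2\alpha}$ whenever $v=\Phi\mathbf w$ for a unit vector with $\|\mathbf w-\mathbf e\|\le\delta$.*

The middle case of (2) can be read as follows. A ridge objective of degree $2n$ detects an error of order $\delta^{n-1}$ by growing from $O(1)$ to $\delta^{-2}$. Its $(t-1)$-th power then certifies that such errors occur on only a $\delta^{2(t-1)}$ fraction of labels. Degrees multiply while exponents add, which produces the square root. The fractional part comes from errors that lie between two consecutive powers of $\delta$.

**The Rule**: For each pair of encoders, the rule estimates such a polynomial from the views by kernel smoothing. It returns the encoder whose worst comparison is smallest.

**Theorem 2.** *There is a constant $C$ such that, for every $\mathcal X,\mu,D$ and finite $\Theta$, some $m$-shot rule satisfies*
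$$\mathbb E\,\mathrm{Sub}_\rho(\hat\theta)\le C\epsilon^{\alpha}$$
*on every instance, provided $L\ge\epsilon^{-C}\ln(2|\Theta|)$.*

All proofs are in the supplementary material that follows the references.

## 5. Lower Bounds

The examples hide a direction in score space that one encoder can express and another can express only weakly or not at all. Some labels need that direction, but their presence changes no moment of degree at most $m$.

**Theorem 3.** *(Part I) For every $m,\rho$ and sufficiently small $\epsilon$, there are $\mathcal X,\mu$ and $\Theta=\{\theta_0,\theta_1\}$ with $|\mathcal X|,D=O(m)$, and instances $(\theta_0,Q_0)$ and $(\theta_1,Q_1)$, with the following properties. Views have the same law in both instances, and $\mathrm{Sub}_\rho(\theta_{1-b})\gtrsim\epsilon^\alpha$ in instance $b$. Hence, for every $L$, every randomized $m$-shot rule has $\mathbb E\,\mathrm{Sub}_\rho(\hat\theta)\gtrsim\epsilon^\alpha$ on one of the two.*

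*(Part II) For $\rho=\infty$, there is an architecture with three encoders and $D=O(m)$ on which the lower bound $\epsilon^{k+1}$ holds even for rules that may output any map $\mathcal X\to\mathbb R^D$.*

Since the laws agree exactly, Part I also covers objectives that have unlimited data but sample $m$ positives of a label at a time. All labels in the examples are equally frequent, so reweighting by frequency does not help.

**Corollary 4.** *For every $\rho$, minimizing the population Siamese NLL has worst-case suboptimality $\Theta(\epsilon)$. For $\rho=1$, no objective determined by the law of 3-shot views can guarantee $o(\epsilon^{3/2})$.*

The second statement applies to the population form of the centroid objective of Dahiya et al. (2021, Eq. 6), when in-batch negatives are not checked against the ground truth.

## 6. Discussion

**Relation to the Original Bound**: Lemma 2 of Dahiya et al. concerns the NLL on a training set. The step from $\sqrt\epsilon$ to $\epsilon$ comes simply from passing to the population. Every further improvement requires using several positives of a label together.

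**Scope**: Module IV is idealized so as to isolate the loss caused by the encoder. Classifiers fitted from finite data can only do worse, so the lower bounds persist, while the upper bounds gain an estimation term. Constants are not tracked as $m$ or $d$ grows. Two questions remain open. One is whether the exponents can be attained efficiently for standard architectures. The other is how far the first two rows of Table 1 improve if the rule may leave $\Theta$.

# Supplementary Material

## A. Proof of Lemma 1

Norms and inner products of functions are taken in $L^2(\nu)$, so $\|\Phi\|\le1$. Put
$$u=v-\Phi\mathbf e,\qquad\Delta=\inf_{\mathbf w\in\mathcal W_\rho}\|v-\Phi\mathbf w\|.$$
Since $\mathbf e\in\mathcal W_\rho$, we have $\Delta\le5\delta$.

The function $g=p/P(\Phi\mathbf e)-1=\exp(du)-1$ is affine in $p$, and $|g|\lesssim\delta$ on the support of $\nu$. Truncating the series for $u=\ln(1+g)/d$ gives, for $0\le j\le m$,
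$$u_j=\frac1d\sum_{i=1}^j\frac{(-1)^{i+1}g^i}{i},\qquad\|u-u_j\|\lesssim\delta^{j+1}.\tag{4}$$

If $\|K\|\le\delta^{-O(1)}$, then $\langle u_i,Ku_j\rangle$ is a moderate polynomial of degree $i+j$, by Cauchy–Schwarz. Sums and products of boundedly many moderate polynomials are moderate, because $\|f\|_\mu\le\|f\|_\infty$. Every $\Psi$ below is therefore moderate.

We use the ridge identity, valid for every linear map $\Phi$ and $\lambda>0$:
$$\langle f,(\Phi\Phi^*+\lambda^2)^{-1}f\rangle=\min_{\boldsymbol\eta}\ \big(\lambda^{-2}\|f-\Phi\boldsymbol\eta\|^2+\|\boldsymbol\eta\|^2\big).\tag{5}$$

### A.1. Unconstrained classifiers

Let $\Pi$ project onto the orthogonal complement of the range of $\Phi$, so that $\Delta=\|\Pi u\|$. Take $\Psi=\delta^{2k+2}+\|\Pi u_k\|^2$, which has degree $2k\le m$. By (4), $\Psi\asymp\delta^{2k+2}+\Delta^2$. This gives both claims.

### A.2. Unit-norm classifiers

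Let
$$M=1+\min_{\boldsymbol\eta\perp\mathbf e}\big(\delta^{-4}\|u_1-\Phi\boldsymbol\eta\|^2+\delta^{-2}\|\boldsymbol\eta\|^2\big).$$
By (5), applied to the restriction of $\Phi$ to $\mathbf e^\perp$, this is a moderate polynomial of degree 2. With $j=\min\{k,2\}$, take $\Psi=\delta^{2+j}M^j$. Its degree is at most $m$, and $2\alpha=2+j$.

For b), write $\mathbf w-\mathbf e=\boldsymbol\eta-\frac12\|\mathbf w-\mathbf e\|^2\mathbf e$, where $\boldsymbol\eta\perp\mathbf e$ and $\|\boldsymbol\eta\|\le\delta$. Then $\|u_1-\Phi\boldsymbol\eta\|\lesssim\delta^2$, so $M\lesssim1$.

For a), let $\boldsymbol\eta$ attain the minimum in $M$. Then $\|v-\Phi(\mathbf e+\boldsymbol\eta)\|\lesssim\delta^2\sqrt M$. Normalizing $\mathbf e+\boldsymbol\eta$ moves it by at most $\|\boldsymbol\eta\|^2/2\le\delta^2M$. Hence $\Delta\lesssim\delta^2M$, and
$$\Delta^2=\Delta^{2-j}\Delta^j\lesssim\delta^{2-j}(\delta^2M)^j=\Psi.$$

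### A.3. Classifiers of norm at most $\rho\in(1,\infty)$

**Building Blocks**: Let $A=\Phi\Phi^*$ and define the commuting operators
$$K_j=\delta^{-2}(A+\delta^{2j})^{-1},\qquad\bar K_j=(K_{j-1}K_j)^{1/2}.$$
They satisfy $K_{j-1}\preceq\bar K_j\preceq K_j$ and $\|K_j\|\le\delta^{-2j-2}$. For $1\le j\le k$ put $M_j=1+\langle u_j,K_ju_j\rangle$. For $2\le j\le k$ put
$$H_j=1+\langle u_j,\bar K_ju_j\rangle,\qquad X_j=1+\langle u_{j-1},\bar K_ju_j\rangle.$$
By (4), $\|K_j^{1/2}(u-u_i)\|\lesssim1$ whenever $i\ge j$. Therefore
$$M_j\asymp1+\langle u,K_ju\rangle,\qquad H_j\asymp1+\langle u,\bar K_ju\rangle.\tag{6}$$
In particular $M_{j-1}\lesssim H_j\le M_j$. Also
$$|H_j-X_j|\le\|K_{j-1}^{1/2}(u_j-u_{j-1})\|\,\|K_j^{1/2}u_j\|\lesssim\sqrt{M_j}.$$
It follows that $M_{j-1}|H_j-X_j|\lesssim\sqrt{M_{j-1}H_j}\sqrt{M_j}$. By the AM–GM inequality, a large enough constant $C_0$ ensures
$$N_j:=M_{j-1}X_j+C_0M_j\ \ge\ \tfrac12M_{j-1}H_j>0.\tag{7}$$

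The block $M_j$ has degree $2j$, and $N_j$ has degree $4j-3$. Define $\Psi$ as $\delta^{2\alpha}$ times the sum of all products of these blocks of total degree at most $m$, including the empty product. There are boundedly many such products, and all are positive.

**Proof of b)**: Here $u=\Phi\boldsymbol\eta$ with $\|\boldsymbol\eta\|\le\delta$, so (5) gives $\langle u,K_ju\rangle\le1$. Thus $M_j$, $H_j$, $|X_j|$ and $N_j$ are all $O(1)$.

**Proof of a)**: Assume $\Delta>0$. Write $\Delta=5\lambda$ and $\lambda=\delta^{n-1+s}$, with an integer $n\ge2$ and $s\in[0,1)$. Any $\boldsymbol\eta$ either has $\|\boldsymbol\eta\|>\rho-1$, or has $\mathbf e+\boldsymbol\eta\in\mathcal W_\rho$ and hence $\|u-\Phi\boldsymbol\eta\|\ge\Delta$. So (5) gives
$$\langle u,(A+\lambda^2)^{-1}u\rangle\ge\min\{25,(\rho-1)^2\}.$$
For every $y\ge0$,
$$y+\delta^{2n}\le y+\lambda^2,\qquad y+\delta^{2n-2}\le\delta^{-2s}(y+\lambda^2).$$
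Apply these to the eigenvalues of $A$ and use (6) and (7). Whenever the blocks are defined, this yields
$$M_n\gtrsim\delta^{-2},\qquad M_{n-1}\gtrsim\delta^{2s-2},\qquad N_n\gtrsim\delta^{3s-4}.\tag{8}$$

Let $t=\lfloor m/(2n)\rfloor+1$ and $r=2nt-m\ge1$. It suffices to find one term of $\Psi$ that is $\gtrsim\lambda^2$.

*Case 1: $r>2t$ or $s\ge2/r$.* In this case $\alpha\le n+t-2+s$. Indeed, if $r>2t$, the pair $(n-1,t)$ is admissible in (2), and if $s\ge2/r$, we use the pair $(n,t)$. The product $M_n^{t-1}$ has degree $2n(t-1)\le m$, and
$$\delta^{2\alpha}M_n^{t-1}\gtrsim\delta^{2\alpha-2(t-1)}\ge\lambda^2.$$

*Case 2: $2\le r\le2t$ and $s<2/r$.* Use the product
$$M_{n-1}^{r/2}M_n^{t-r/2}\ \ (r\text{ even}),\qquad N_nM_{n-1}^{(r-3)/2}M_n^{t-(r+1)/2}\ \ (r\text{ odd}).$$
Its degree is $2nt-r=m$, and by (8) it is $\gtrsim\delta^{rs-2t}$. We need $\delta^{2\alpha+rs-2t}\ge\lambda^2$, which means $\alpha\le n+t-1-(r/2-1)s$. Since $s<2/r$, the right side is at least $n+t-2+2/r\ge\alpha$.

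*Case 3: $r=1$.* The product $M_{n-1}M_n^{t-1}$ has degree $m-1$ and is $\gtrsim\delta^{2s-2t}$. We need $\alpha\le n+t-1$, which holds by (2). ∎

## B. Proof of Theorem 2

**Pairwise Objectives**: Fix $\theta,\theta'\in\Theta$ and a label text $\mathbf z$. Let $v_\theta=\mathcal E_\theta(\cdot)^\top\mathcal E_\theta(\mathbf z)$, and define $v_{\theta'}$ likewise. Let $F=\{\mathbf x:|v_\theta(\mathbf x)-v_{\theta'}(\mathbf x)|>4\delta\}$. Take $\Psi$ from Lemma 1 with $\mathcal E=\mathcal E_\theta$, $\mathbf e=\mathcal E_\theta(\mathbf z)$, and $\nu$ the restriction of $\mu$ to the complement of $F$. Set
$$J(p)=\Psi(p)+\frac1\delta\int_F\operatorname{sgn}(v_{\theta'}-v_\theta)\Big(p-P\Big(\frac{v_\theta+v_{\theta'}}2\Big)\Big)\,d\mu .$$
This is a moderate polynomial of degree $m$. Let $\bar J(\theta,\theta')=\mathbb E_QJ(p)$. Recall that the true scores satisfy $|v-v_{\theta^*}|\le\delta$ everywhere.

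If $\theta=\theta^*$, the integrand is nonpositive and Lemma 1b) applies.

If $\theta'=\theta^*$, the integrand is $\gtrsim\delta$ on $F$. Off $F$ we have $|v-v_\theta|\le5\delta$, so Lemma 1a) applies. Clipping never increases an error, and a clipped error is at most 2. The least squared error of $\theta$ on this label is therefore at most $\Delta^2+4\mu(F)\lesssim J(p)$.

With (1), these two cases give, for all $\theta$ and $\theta'$,
$$\bar J(\theta^*,\theta')\lesssim\delta^{2\alpha},\qquad\mathrm{Sub}_\rho(\theta)\lesssim\bar J(\theta,\theta^*).\tag{9}$$

**Estimation**: The feature map $\varphi(\mathbf y)=\bigoplus_{i\ge0}\sqrt{d^i/i!}\;\mathbf y^{\otimes i}$ satisfies $\langle\varphi(\mathbf y),\varphi(\mathbf y')\rangle=\exp(d\,\mathbf y^\top\mathbf y')$. Put
$$\Gamma(\mathbf x)=\varphi(\mathcal E_\theta(\mathbf x))\oplus\varphi(\mathcal E_{\theta'}(\mathbf x)),\qquad\Sigma=\mathbb E_\mu\,\Gamma\otimes\Gamma.$$
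Then $\|\Gamma(\mathbf x)\|\lesssim1$. For $\tau\in(0,1)$, turn each positive $\mathbf x_i$ of the label into a function
$$\hat p_i(\mathbf x)=\bar p\,\langle\Gamma(\mathbf x),(\Sigma+\tau)^{-1}\Gamma(\mathbf x_i)\rangle,\qquad\|\hat p_i\|_\infty\lesssim1/\tau.$$
Let $\hat J(\theta,\theta')$ be the average over the $L$ labels of $\sum_{j=0}^mJ_j(\hat p_1,\dots,\hat p_j)$. By (3), each label contributes $O(B\tau^{-m})$ in absolute value, where we take $B\ge1$.

Suppose $\theta^*\in\{\theta,\theta'\}$. Then $p=\langle\Gamma(\cdot),h\rangle$, where $h$ is $ce^{-d}\varphi(\mathbf w)$ placed in the appropriate summand, so $\|h\|\le1$. Given the label, $\mathbb E[\bar p\,\Gamma(\mathbf x_i)]=\Sigma h$. The $\hat p_i$ are thus conditionally independent with mean
$$p_\tau=\langle\Gamma(\cdot),(\Sigma+\tau)^{-1}\Sigma h\rangle.$$
By multilinearity, the label's contribution has conditional mean $J(p_\tau)$. Moreover
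$$\|p_\tau\|_\infty\lesssim1,\qquad\|p_\tau-p\|_\mu^2=\langle h,\tau^2\Sigma(\Sigma+\tau)^{-2}h\rangle\le\tau.$$
Replacing one argument at a time and using (3) gives $|J(p_\tau)-J(p)|\lesssim B\sqrt\tau$.

Let $\zeta$ be the maximum of $|\hat J-\bar J|$ over the at most $2|\Theta|$ pairs that contain $\theta^*$. Hoeffding's maximal inequality gives
$$\mathbb E\zeta\lesssim B\sqrt\tau+B\tau^{-m}\sqrt{\ln(2|\Theta|)/L}.$$
Take $\tau=(\delta^{2\alpha}/B)^2$. Then $\mathbb E\zeta\lesssim\delta^{2\alpha}$ once $L\ge\epsilon^{-C}\ln(2|\Theta|)$ with $C$ large.

**Selection**: Output a minimizer $\hat\theta$ of $\max_{\theta'}\hat J(\theta,\theta')$. Then
$$\bar J(\hat\theta,\theta^*)\le\max_{\theta'}\hat J(\hat\theta,\theta')+\zeta\le\max_{\theta'}\hat J(\theta^*,\theta')+\zeta\le\max_{\theta'}\bar J(\theta^*,\theta')+2\zeta.$$
Take expectations and apply (9). ∎

## C. Proof of Theorem 3

### C.1. Reduction to a gadget

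Say that an encoder *realizes* a score vector $v$ for a text $\mathbf z$ if $v$ is produced by a unit classifier within $\delta$ of the embedding of $\mathbf z$.

A *gadget* consists of a finite set $G$, a further text $\mathbf z$, two encoders $\mathcal E^0,\mathcal E^1:G\cup\{\mathbf z\}\to S^{D_0-1}$, and two distributions $V^0,V^1$ on score vectors $v\in[-1,1]^G$. It must satisfy three conditions.

1. $\mathcal E^i$ realizes $V^i$-almost every $v$.
2. The average of $P(v)$ over $G$ is almost surely the same constant under both distributions.
3. The vector $P(v)$ has the same moments of degree at most $m$ under both distributions.

With $\Phi^0$ the score map of $\mathcal E^0$, the *gap* of the gadget is
$$\mathbb E_{v\sim V^1}\inf_{\|\mathbf w\|\le\rho}\big\|v-[\Phi^0\mathbf w]\big\|_2^2 .$$
All gadgets below have $|G|,D_0=O(m)$.

Given a gadget, let $\mathcal X$ consist of two copies of $G\cup\{\mathbf z\}$, numbered 0 and 1. Let $\mu$ be uniform on the two copies of $G$. The encoder $\theta_b$ maps the copies into orthogonal summands of $\mathbb R^{2D_0}$, using $\mathcal E^1$ on copy $b$ and $\mathcal E^0$ on the other.

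Under $Q_b$, a label picks a copy uniformly and takes its text. Its scores on that copy are drawn from $V^1$ if the copy is $b$, and from $V^0$ otherwise. Its scores on the other copy are zero.

Condition 1 makes $(\theta_b,Q_b)$ an instance. By condition 2, the frequency $\bar p$ is a constant that does not depend on $b$. Given the text, the probability of $(\mathbf x_1,\dots,\mathbf x_m)$ is $\mathbb E\prod_i\big(p(\mathbf x_i)\mu(\mathbf x_i)/\bar p\big)$. By condition 3, this does not depend on $b$ either.

In instance $b$, half of the labels are drawn from $V^1$ on a copy where $\theta_{1-b}$ uses $\mathcal E^0$. The component of a classifier in that summand has norm at most $\rho$. By (1), $\mathrm{Sub}_\rho(\theta_{1-b})$ is at least a constant times the gap. A rule's output has the same law in both instances, so in one of them it is wrong with probability at least $1/2$.

For Part I it remains to build gadgets with gap $\gtrsim\delta^{2\alpha}$.

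### C.2. Scores from roots of polynomials

**Scores**: Fix $n\ge1$. For $y=(y_1,y_2)$, let $g(y)$ be the $n$ numbers whose elementary symmetric polynomials $\mathsf e_j$ agree with those of $(1,\dots,n)$, except that $\mathsf e_{n-1}$ is increased by $y_1$ and $\mathsf e_n$ by $y_2$. When $n=1$, only $y_1=0$ is used. Simple real roots persist under small real perturbations. So there is $\gamma=\gamma(n)>0$ such that, for $\|y\|_\infty\le2\gamma$, these numbers are real and lie within $1/4$ of $1,\dots,n$ respectively.

Let $G=\{+,-\}\times\{1,\dots,n\}$. Form $g\in\mathbb R^G$ by placing $g(y)$ on the $+$ half and $g(-y)$ on the $-$ half, each in an independent uniformly random order. With $a=\kappa\delta$ for a small constant $\kappa$, put
$$v=\tfrac1d\ln(1+ag),\qquad\text{so that}\qquad P(v)=P(0)(1+ag)\quad\text{and}\quad\|v\|_2\lesssim a.$$
In this construction, constants in estimates involving $a$ do not depend on $\kappa$. Condition 2 holds because $\mathsf e_1(g(y))+\mathsf e_1(g(-y))$ is constant.

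Averaging a polynomial of degree at most $m$ in $g$ over the two orders makes it symmetric in each half. By the fundamental theorem of symmetric polynomials, the average is a linear combination of the monomials
$$y_1^iy_2^j\qquad\text{with }(n-1)i+nj\le m.\tag{10}$$
Condition 3 therefore follows from matching these moments of $y$.

Let $\chi\in\mathbb R^G$ be the unit vector equal to $\pm1/\sqrt{2n}$ on the $\pm$ half. Since $\prod_i(1+ag_i)=\sum_ja^j\mathsf e_j$ on each half,
$$\langle\chi,v\rangle=\frac1{d\sqrt{2n}}\ln\frac{R+\omega}{R-\omega},\qquad R=\prod_{i=1}^n(1+ai),\qquad\omega=a^{n-1}y_1+a^ny_2.$$
Hence $|\langle\chi,v\rangle|\asymp|\omega|$.

**Encoders**: For $\sigma\in[0,1]$, let $T_\sigma=I-(1-\sigma)\chi\chi^\top$. All its columns have the same norm $\beta\in[1/\sqrt2,1]$. The *$\sigma$-encoder* maps into $\mathbb R\oplus\mathbb R^G$. It sends $\mathbf z$ to $(1,0)$ and $\mathbf x\in G$ to $(0,T_\sigma\mathbf 1_{\mathbf x}/\beta)$. A classifier $(w_0,\boldsymbol\eta)$ then has scores $T_\sigma\boldsymbol\eta/\beta$. Two facts follow.

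*Realization.* The $\sigma$-encoder realizes $v$ if $\|v\|_2+|\langle\chi,v\rangle|/\sigma\le\delta/2$, where $0/0=0$. Indeed, there is then a solution $\boldsymbol\eta$ of norm at most $\delta/2$, and we take $w_0=\sqrt{1-\|\boldsymbol\eta\|^2}$. We let $\mathcal E^1$ be the 1-encoder. For small $\kappa$ it realizes all the vectors $v$ above.

*Obstruction.* The scores $f$ of a classifier of norm at most $\rho$ satisfy $|\langle\chi,f\rangle|\le2\sigma\rho$. If $\sigma=0$, then $\langle\chi,f\rangle=0$ for every classifier. Clipping does not help, because $\|v\|_\infty\le1/2$ implies
$$\|v-[f]\|_2\ge\min\{1/2,\ \|v-f\|_2\}.\tag{11}$$

### C.3. The gadget for $\rho=\infty$, and for $m=1$

Take $n=k+1$ and let $\mathcal E^0$ be the 0-encoder. Under $V^0$ let $y=0$. Under $V^1$ let $y=(0,\pm\gamma)$ with a fair sign. Since $2n>m$, every monomial in (10) has $j\le1$, so the moments agree.

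Under $V^0$ we have $\langle\chi,v\rangle=0$, so $\mathcal E^0$ realizes $v$. Under $V^1$ we have $|\langle\chi,v\rangle|\asymp a^n$. The gap is thus $\gtrsim\delta^{2k+2}$ for every $\rho$. This settles $\rho=\infty$. It also settles $m=1$, where $\alpha=1$ for every $\rho$.

### C.4. The gadget for $1<\rho<\infty$ and $m\ge2$

Choose a minimizing pair in (2) with $n\ge t$, so $n\ge2$. Put $r=2nt-m$ and $s=\min\{1,2/r\}$, so that $\alpha=n+t-2+s$. We have $r\le2n$, since otherwise $(n,t-1)$ would be admissible and better.

Change variables by
$$y_1=\gamma aY,\qquad y_2=\gamma(a^sZ-Y),\qquad\text{which gives }\ \omega=\gamma a^{n+s}Z.$$
Each monomial in (10) is a combination of the monomials in the finite set
$$\mathcal M=\{Y^iZ^j:(n-1)i+nj\le m\}.$$

Let $U$ be the uniform distribution on $[-1,1]^2$, and let $(Y,Z)\sim U$ under $V^0$. Let $S$ be the measure of total mass $\kappa'a^{2t-2}$ split equally between the two points
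$$(Y,Z)=\pm(a^{s-1}-1,\ a^{-1}),$$
where $\kappa'$ is a small constant. These points have $y=\pm\gamma(a^s-a,1)$. So $\|y\|_\infty\le2\gamma$ on the supports of both $U$ and $S$.

**The Moments of $S$ are Small**: We claim that $|\int f\,dS|\le\kappa'$ for every $f=Y^iZ^j\in\mathcal M$. If $i+j$ is odd, the integral vanishes. If $i+j=2t'$, its absolute value is at most
$$\kappa'a^{\,si-2(t'-t+1)}.$$
This proves the claim for $t'\le t-1$. For $t'\ge t$, membership in $\mathcal M$ forces
$$i\ge2nt'-m=r+2n(t'-t)\ge r(t'-t+1).$$
If $r\ge2$, then $s=2/r$, so the exponent of $a$ is nonnegative. If $r=1$, then $s=1$, so $Y=0$ on the support of $S$. As $i\ge1$, the integral vanishes.

**Hiding $S$**: Let $\{h_f\}$ be the basis of the span of $\mathcal M$ that is dual to $\mathcal M$ in $L^2(U)$. These polynomials depend only on $m$ and $n$. Under $V^1$, draw $(Y,Z)$ from
$$S+\Big(1-\sum_{f\in\mathcal M}\Big(\int f\,dS\Big)h_f\Big)U.$$
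By the claim, this measure is nonnegative for small $\kappa'$. It integrates every $f\in\mathcal M$, including $f=1$, exactly as $U$ does. So it is a probability measure, and condition 3 holds.

**The Gap**: On the support of $S$ we have $|\langle\chi,v\rangle|\ge c_1a^{n+s-1}$ for a constant $c_1>0$. Let $\mathcal E^0$ be the $\sigma$-encoder with $\sigma=c_1a^{n+s-1}/(4\rho)$.

Under $V^0$, $|\langle\chi,v\rangle|/\sigma\lesssim a^{n+s}/\sigma\lesssim a$. So $\mathcal E^0$ realizes $v$ when $\kappa$ is small. On the support of $S$, the obstruction and (11) force an error of at least $c_1a^{n+s-1}/2$. The gap is therefore
$$\gtrsim a^{2t-2}\,a^{2(n+s-1)}=a^{2\alpha}\asymp\delta^{2\alpha}.$$

### C.5. The gadget for $\rho=1$ and $m\ge2$

**Scores**: Let $G=\{1,2\}\times\{+,-\}$ and $(\bar s_1,\bar s_2)=(1/2,0)$. For amplitudes $s=(s_1,s_2)$ near $\bar s$, define
$$v(i,\pm)=\pm s_i+b_i,\qquad b_i=\frac1d\ln\frac{\cosh(d\bar s_i)}{\cosh(ds_i)}.$$
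Then $|b_i|\le|s_i-\bar s_i|$ and
$$P(v(i,\pm))=P(0)\cosh(d\bar s_i)\,\big(1\pm\tanh(ds_i)\big).$$
So condition 2 holds, and condition 3 amounts to matching the joint moments of the $\tanh(ds_i)$.

**Encoders**: For $\sigma_1,\sigma_2\in(0,1)$, embed $(i,\pm)$ as $(\pm\sigma_i,\sqrt{1-\sigma_i^2})$ in the $i$-th summand of $\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R$. The scores above are produced by the classifier $\mathbf w(s)$ whose $i$-th block is $(s_i/\sigma_i,\ b_i/\sqrt{1-\sigma_i^2})$. If these four coordinates have norm at most 1, choose the last coordinate nonnegative so that $\mathbf w(s)$ is a unit vector. Embed $\mathbf z$ as $\mathbf w(\bar s)$.

Let $\mathcal E^1$ have $\sigma_1=\sigma_2=1/\sqrt2$. Then $\mathbf w(s)$ is smooth near $\bar s$. So $\mathcal E^1$ realizes all $s$ with $\|s-\bar s\|_\infty\le\kappa\delta$, for a small constant $\kappa\le1/2$.

Let $\mathcal E^0$ have $\sigma_1=1/2$ and $\sigma_2=\sqrt\delta$. It realizes $s$ whenever
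$$s_1=(1-\xi)/2\qquad\text{and}\qquad2s_2^2/\delta\le\xi\le\delta^2/2.\tag{12}$$
Indeed, the first four coordinates of $\mathbf w(s)$ then have squared norm at most $(1-\xi)^2+\xi^2/3+2s_2^2/\delta\le1$. Also $\|\mathbf w(s)-\mathbf w(\bar s)\|^2=2\xi\le\delta^2$.

Under $\mathcal E^0$, a classifier of norm at most 1 is never clipped. The half-differences $s_i'$ of its scores on the two pairs satisfy
$$4s_1'^2+s_2'^2/\delta\le1.\tag{13}$$
Its squared error on a label with amplitudes $s$ is at least $\|s-s'\|_2^2$.

**The Case $m\in\{2,3\}$**: Fix $\xi=\delta^2/2$, and take all signs to be fair. Under $V^0$ let $s_2=\pm\kappa\delta^{3/2}$, which satisfies (12). Under $V^1$ let $s_2=\pm\kappa\delta$ with total probability
$$\tanh^2(d\kappa\delta^{3/2})\big/\tanh^2(d\kappa\delta)\asymp\delta,$$
and let $s_2=0$ otherwise. The first three moments of $\tanh(ds_2)$ agree.

By (13), either $|s_2'|\le\kappa\delta/2$ or $s_1'\le1/2-\kappa^2\delta/16$. When $|s_2|=\kappa\delta$, both alternatives give $\|s-s'\|_2\gtrsim\delta$. The gap is $\gtrsim\delta^3$.

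**The Case $m\ge4$**: Put $s_2=0$, and for a small constant $\kappa'$ define $s_1$ by
$$\tanh(ds_1)=\tanh(d/2)+\kappa'\delta^2\Big(\cos\phi-\cos\frac{\pi}{m+1}\Big).$$
Let $\phi$ be uniform modulo $2\pi$ on the odd multiples of $\pi/(m+1)$ under $V^0$, and on the even multiples under $V^1$. Both laws average every trigonometric polynomial of degree at most $m$ to its constant term. So the moments agree.

Under $V^0$ the bracket lies in $[-2,0]$, so (12) holds. Under $V^1$, with probability $1/(m+1)$ we have $\phi=0$ and $s_1-1/2\gtrsim\delta^2$. Since (13) forces $s_1'\le1/2$, the gap is $\gtrsim\delta^4$. This completes Part I.

### C.6. Part II

Take three copies of the set $G$ from C.3, with $n=k+1$, and one common text $\mathbf z$. Let $\mu$ be uniform on the $6n$ points. For $b\in\{0,1,2\}$, let $\theta_b$ use the 1-encoder on copy $b$ and the 0-encoder on the other two. The copies are embedded in orthogonal subspaces, and $\mathbf z$ takes one further coordinate. The 0-encoder maps $G$ into a space of dimension $2n-1$, so $D=1+2n+2(2n-1)=6n-1$ suffices.

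In instance $b$, a label picks a copy uniformly. It draws its scores there from $V^1$ if the copy is $b$, and from $V^0$ otherwise. Its other scores are zero. As in C.1, these are instances whose views have the same law.

Consider the matrix $\mathbb E_{V^1}vv^\top$. It is invariant under permutations within each half of $G$ and under exchanging the halves. It therefore acts as a scalar on each of three subspaces, which together span $\mathbb R^G$.

- On the span of $\chi$, the scalar is $\asymp a^{2n}$.
- On the constant vectors it is $\gtrsim a^2$, since every score is $\gtrsim a$.
- On the vectors that sum to zero on each half (if $n\ge2$), it is $\frac12\mathbb E(v(+,1)-v(+,2))^2\gtrsim a^2$, since the roots are at least $1/2$ apart.

So its least eigenvalue is $\gtrsim a^{2n}$.

The score vectors available to any map $\mathcal X\to\mathbb R^D$ form a proper subspace of $\mathbb R^{6n}$. Let $(\psi_0,\psi_1,\psi_2)$ be a unit vector orthogonal to that subspace. By (1) and (11), the suboptimality of the map, summed over the three instances, is
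$$\gtrsim\sum_b\mathbb E_{V^1}\langle\psi_b,v\rangle^2\gtrsim a^{2n}\asymp\epsilon^{k+1}.$$
The law of a rule's output does not depend on $b$. Hence its expected suboptimality is $\gtrsim\epsilon^{k+1}$ in some instance. ∎

## D. Proof of Corollary 4

Since $\mathcal E_\theta(\mathbf z)\in\mathcal W_\rho$, the quantity $\mathrm{Sub}_\rho(\theta)$ is at most the excess population NLL of the Siamese model with encoder $\theta$. At $\theta^*$ this excess is $O(\delta^2)$ by (1), so it is $O(\epsilon)$ at any minimizer.

For each label, the Siamese NLL is affine in $p$, with coefficients that depend only on $\theta$ and $\mathbf z$. Its population value is therefore determined by the law of 1-shot views. An objective determined by the law of $m$-shot views is the same function on the two instances of Theorem 3 (Part I), so it selects the wrong encoder in one of them. Taking $m=1$, and then $m=3$ with $\rho=1$, gives the two lower bounds. ∎
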